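# A SHARP THRESHOLD FOR CHECKING THE OPTIMALITY OF A SPARSE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an incoherent dictionary in dimension $n$, sparse approximations with nearly $n$ terms can be computed efficiently. Yet the known tests of their optimality for a nonconvex sparsity measure stop near $\sqrt n$ terms. We give a simple deterministic test that passes this barrier, and we prove that no semidefinite relaxation of the sparsity constraint, even of size $\exp(n^c)$, improves on it by a power of $n$. For the $\ell^\tau$ measure, $0\le\tau<1$, in a Gaussian dictionary, the number of terms that can be certified is $n^{2/(4-\tau)+o(1)}$. The exponent tends to $2/3$ as $\tau\to1$, although it equals $1$ at $\tau=1$. For general admissible measures and coefficients, the threshold is governed by a single quantity built from the $\ell^4$ norm. The lower bound uses no complexity assumption.

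## 1. INTRODUCTION

A sparse approximation algorithm returns a decomposition $\mathbf y=\mathbf\Phi x+\mathbf e$, usually with no proof that it is a good one. Gribonval, Figueras i Ventura and Vandergheynst [1] proposed to supply the proof afterwards. Their tests examine the computed decomposition. When they succeed, every representation that is at least as sparse and at least as accurate must be close to $x$. They cover all the admissible sparsity measures of [2], but their computable form requires the number $M$ of terms to be at most of order $1/\mu$, where $\mu$ is the coherence. In a redundant dictionary in dimension $n$, this means $M\lesssim\sqrt n$.

Basis Pursuit, on the other hand, finds the optimal representation in a Gaussian dictionary of $N$ atoms up to $M\approx n/\log N$ [3]. How much of the range in between can be checked? We show that the answer depends on the sparsity measure, and we determine it for semidefinite relaxations. Our results relate to earlier work as follows:

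- the verifiable conditions of [4, 5] concern all supports at once and also stop at order $\sqrt n$. The a posteriori bounds of [6] need a prior bound on the coefficients of the unknown optimum. Our test needs no such bound, and it exceeds $\sqrt n$ by a power of $n$ for every $\ell^\tau$ with $\tau>0$.
- the results of [9, 10] go beyond $\sqrt n$ for $\ell^0$ and $\ell^1$, but they are statements about most signals. We use randomness only to show that the test is usually passed. A passed test is a proof for the dictionary and signal at hand.
- for certifying restricted isometries, the $\sqrt n$ barrier is supported by a conditional reduction [7] and by low-degree polynomial bounds [8]. Certifying one given approximation turns out to have a different threshold, for which we prove an unconditional bound on the size of relaxations.

The lower bound builds on several known ideas. Planting a hidden near-null vector comes from [8, 11], and truncating the planted distribution comes from [12]. Lee, Raghavendra and Steurer [13] introduced the approximation of positive semidefinite matrix functions by low-degree squares. Exponential size bounds were obtained recently [14, 15, 16], and our Lemma 4 is a Gaussian relative of the approximation after noise in [15, Theorem 3.4]. An additional difficulty here is that noise destroys a null vector. We therefore cancel the noise in stages, in the manner of Schalkwijk–Kailath feedback coding [17].

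### Reading guide

Section 2 contains the test, the theorems and examples, and suffices for a reader who only wants to use the test. Section 3 gives two estimates, from which Section 4 derives the positive results. Section 5 proves that the threshold is sharp, using one lemma proved in the Appendix.

## 2. DEFINITIONS AND MAIN RESULTS

The dictionary $\mathbf\Phi$ is a real $n\times N$ matrix with columns $\mathbf g_k$ and Gram matrix $H=\mathbf\Phi^\top\mathbf\Phi$. Let $\mu>0$ be an upper bound on the absolute values of the entries of $H-\mathrm{Id}$. For normalized atoms one can take the coherence. As in [1], we write $|\mathbf e|_1=\max_k|\langle\mathbf e,\mathbf g_k\rangle|$. The letters $c,C$ denote positive constants.

A function $f:[0,\infty)\to[0,\infty)$ is **admissible** if it is non-decreasing and not identically zero, $f(0)=0$, and $f(t)/t$ is non-increasing. We put $\|x\|_f=\sum_kf(|x_k|)$. Admissibility gives

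$$f(a)\ge\min(1,a/b)\,f(b)>0\qquad(a,b>0).\tag{1}$$

Let $\mathbf y=\mathbf\Phi x+\mathbf e$, where $x\neq0$ has support $I$ of size $M\le N-2$ and smallest nonzero magnitude $m$. A **competitor** is a vector $x'$ such that

$$\|x'\|_f\le\|x\|_f\quad\text{and}\quad\|\mathbf y-\mathbf\Phi x'\|_2\le\|\mathbf e\|_2 .$$

The **classes** of $x$ are the nonempty sets $\{k:2^im\le|x_k|<2^{i+1}m\}$. Their number is $J$, and $m_T$ is the smallest magnitude in the class $T$.

### 2.1. The test

Besides $\mu$, the test uses

$$\kappa=\|H_{II}-\mathrm{Id}\|_{\rm op},\qquad \beta_T=\max_{i,j\notin I,\ i\ne j}\Big|\sum_{k\in T}H_{ik}H_{kj}\Big|,$$

where $T$ is a class or $T=I$. Unlike the Babel functions used in [1], $\beta_T$ benefits from cancellation in the sum. Given a parameter $\lambda>0$, set

$$\nu=2\mu+4\beta_I+2\lambda^2,\qquad c_T=\sqrt{|T|\mu^2\nu+\beta_T},$$

$$b_T=c_T+2\kappa c_I+4\lambda,\qquad W=(1+\sqrt M\,b_I)/\lambda .$$

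**Theorem 1 (Test of optimality).** *Let $f$ be admissible. Assume that $\kappa\le1/2$, $M\mu^2\le1/4$ and*

$$4\nu\sum_{\text{classes }T}\frac{\|x_T\|_f}{f(a_T)}<1,\qquad\text{where }a_T=\frac{2\nu\,m_T\sqrt{|T|}}{b_T}.\tag{2}$$

*Then every competitor satisfies*

$$\|x'-x\|_\infty\le2(2+\mu W)\min\big(\|\mathbf e\|_2,\ W|\mathbf e|_1\big).\tag{3}$$

In particular, if $\mathbf e=0$, then $x$ is the unique global minimizer of $\|\cdot\|_f$ among the representations of $\mathbf y$. If the right side of (3) is less than $m/2$, thresholding any competitor at $m/2$ returns the support and signs of $x$. The test requires only matrix products and one operator norm.

### 2.2. The threshold

Define the **effective sparsity** of $x$ by

$$S_f(x)=\max_{\emptyset\ne T\subseteq I}\ \frac{\|x_T\|_f}{f(\|x_T\|_4)} .$$

We consider two models, both with $N\ge2n$.

- **(F)** $\mathbf\Phi$ is any unit-norm tight frame with coherence $\mu$. An arbitrary list of $M$ nonzero coefficients is placed at uniformly random distinct positions.
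- **(G)** $\mathbf\Phi$ has independent $\mathcal N(0,1/n)$ entries, and $\mu=C\sqrt{\log N/n}$. The support $I$ is fixed. The vector $x$ may depend on $\mathbf\Phi_I$, as a least-squares fit does, but not on the other atoms.

**Theorem 2.** *In either model, with probability at least $1-C/N$, the following holds for all admissible $f$. If*

$$S_f(x)\le\frac{c}{\mu J\log N},\tag{4}$$

*then the test is passed with $\lambda=\mu$, and it certifies $\|x'-x\|_\infty\le8\|\mathbf e\|_2$ for every competitor.*

To compare the test with other methods, consider the significant changes of $x$ that do not worsen its sparsity:

$$K=\{\delta:\ \|x+\delta\|_f\le\|x\|_f,\ \|\delta\|_\infty\ge m/2\}.$$

A **relaxation of size $R$** is a set $\mathcal S$ of symmetric matrices that contains $\delta\delta^\top$ for all $\delta\in K$ and is a linear image of an affine section of the cone of $R\times R$ positive semidefinite (PSD) matrices. It may depend arbitrarily on $x$ and $f$. The dictionary enters through the objective:

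$$\operatorname{val}(\mathcal S,\mathbf\Phi)=\inf_{X\in\mathcal S}\langle H,X\rangle\ \le\ \inf_{\delta\in K}\|\mathbf\Phi\delta\|_2^2 .$$

A value above $4\|\mathbf e\|_2^2$ proves that all competitors lie within $m/2$ of $x$. The definition includes linear programming relaxations and the sum-of-squares hierarchy for any polynomial encoding of $K$.

**Theorem 3 (Sharp threshold).** *Fix $0<\varepsilon<1/2$, $0<\gamma\le1$ and $C_0\ge2$. Let $\mathbf\Phi$ be Gaussian as in (G), with $n^{1+2\varepsilon}\le N\le n^{C_0}$. Let $f$ be admissible, and let $x$ be deterministic with $M\le n$ and $\|x\|_\infty\le n^{C_0}m$. As $n\to\infty$:*

*(a) If $S_f(x)\le n^{1/2-\varepsilon}$, an explicit relaxation of size $O(N^2)$ has value at least $m^2n^{-2}$ with probability $1-o(1)$.*

*(b) If $S_f(x)\ge n^{1/2+\varepsilon}$ and*

$$f(2|x_k|)\le(2-\gamma)f(|x_k|)\qquad(k\in I),\tag{5}$$

*then each relaxation of size at most $\exp(n^{\varepsilon/16})$ has value less than $m^2n^{-C_0}$ with probability $1-o(1)$.*

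Condition (5) excludes measures that behave like $\ell^1$ at the scale of the coefficients. For $f(t)=t^\tau$ with $\tau<1$, it holds with $\gamma=2-2^\tau$. Hölder's inequality then gives $S_f(x)\le M^{1-\tau/4}$, with equality for equal magnitudes. Hence:

**Corollary 1 (The $\ell^\tau$ threshold).** *Fix $0\le\tau<1$, $0<\alpha<1$ and $\omega>1$. Let $\mathbf\Phi$ be Gaussian with $N=\lceil n^\omega\rceil$ atoms, and let $x$ have $\lceil n^\alpha\rceil$ nonzero coefficients of magnitude one.*

- *If $\alpha<2/(4-\tau)$, the test is passed with probability $1-o(1)$.*
- *If $\alpha>2/(4-\tau)$, there is $c>0$ such that, for every $C$, each relaxation of size at most $\exp(n^c)$ has value below $n^{-C}$ with probability $1-o(1)$.*

### 2.3. Interpretation

Part (b) concerns the difficulty of proving a true statement. By [1, Lemma 1 and Eq. (28)], every $\delta\in K$ has at least half of its $\ell^1$ norm on $M$ entries. For $M\le cn/\log N$, the restricted isometry property [3] therefore gives $\inf_K\|\mathbf\Phi\delta\|_2^2\ge cm^2$ with high probability. In the second case of Corollary 1, then, $x$ is the optimal representation of $\mathbf\Phi x$ and Basis Pursuit finds it, but no small relaxation certifies this, even with a polynomially small tolerance.

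For $\ell^1$, a dual vector certifies optimality up to $cn/\log N$ terms [3]. An arbitrarily small departure from convexity thus lowers the exponent from $1$ to less than $2/3$.

Here is the informal reason for the fourth power. One can improve the sparsity of $x$ by erasing a random half of the coefficients in $T$ and doubling the others. Two independent changes of this kind have an inner product of order $\|x_T\|_4^2$. Such a change can be concealed by adding about $\sqrt n$ new coefficients of size $\|x_T\|_4$. The saving pays for them when $S_f(x)\gtrsim\sqrt n$.

### 2.4. Examples

**Two orthonormal bases.** For the union of the Dirac and Walsh–Hadamard bases in dimension $n=4^j$, both tests of [1] are void when $M\ge\sqrt n$. With polynomial dynamic range, Theorem 2 certifies $\ell^{1/2}$ optimality on most supports up to $n^{4/7}$ terms, apart from logarithmic factors.

**Few terms.** Suppose there is one class and $M\le c^2/\mu$ for a small constant $c$. Then $\kappa\le M\mu$ and $\beta_I\le M\mu^2$, and the test is passed with $\lambda=c/\sqrt M$. The bound (3) becomes $C\sqrt M\,|\mathbf e|_1$, which is the order of [1, Theorem 2] for a residual with comparable leading correlations.

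**A coding cost.** For $f(t)=\log(1+t/m)$ and equal magnitudes, $S_f(x)$ has order $M/\log M$. The threshold for this measure remains $n^{1/2+o(1)}$.

## 3. TWO BASIC ESTIMATES

Write $\delta=u+v$, with $u$ supported on $I$ and $v$ outside $I$. The first estimate concerns only the dictionary. For later use we allow $\delta$ to be a matrix with $N$ rows, with $\|\cdot\|$ the Frobenius norm. Put

$$X=\delta\delta^\top,\qquad L^2=\sum_{i,j\notin I}|X_{ij}|,\qquad r=\|\mathbf\Phi\delta\|.$$

For a vector, $L=\|v\|_1$.

**Lemma 1.** *Assume $\kappa\le1/2$ and $M\mu^2\le1/4$, and let $L_*=\max(L,r/\lambda)$. Then $\|v\|^2\le\nu L_*^2$, and $\|u_T\|\le b_TL_*$ for every class $T$ and for $T=I$.*

**Proof.** Expanding the squares gives

$$\|\mathbf\Phi_T^\top\mathbf\Phi v\|^2\le|T|\mu^2\|v\|^2+\beta_TL^2,\qquad\|v\|^2\le\|\mathbf\Phi v\|^2+\mu L^2.\tag{6}$$

The components of $\mathbf\Phi v$ and $\mathbf\Phi\delta$ orthogonal to the range of $\mathbf\Phi_I$ coincide. Since $H_{II}\succeq\frac12\mathrm{Id}$, it follows that $\|\mathbf\Phi v\|^2\le r^2+2\|\mathbf\Phi_I^\top\mathbf\Phi v\|^2$. Hence

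$$\|v\|^2\le r^2+\tfrac12\|v\|^2+(2\beta_I+\mu)L^2,$$

which gives the first claim. Then (6) yields $\|\mathbf\Phi_T^\top\mathbf\Phi v\|\le c_TL_*$.

Next, $H_{II}u=\mathbf\Phi_I^\top\mathbf\Phi\delta-\mathbf\Phi_I^\top\mathbf\Phi v$ and $\|\mathbf\Phi_I\|_{\rm op}\le2$. Therefore $\|(H_{II}u)_T\|\le(2\lambda+c_T)L_*$ and $\|u\|\le2(2\lambda+c_I)L_*$. Finally,

$$\|u_T\|\le\|(H_{II}u)_T\|+\kappa\|u\|\le b_TL_*.\qquad\square$$

The second estimate concerns only the sparsity measure.

**Lemma 2.** *Let $\nu$ and $(b_T)$ be any positive numbers satisfying (2). Suppose a vector $\delta$ has $L>0$, $\|v\|_2^2\le\nu L^2$, and $\|u_T\|_2\le b_TL$ for all classes. Then $\|x+\delta\|_f>\|x\|_f$.*

**Proof.** Let $a=2\nu L$. The entries of $v$ of magnitude above $a$ have total magnitude at most $\|v\|_2^2/a\le L/2$. Applying (1) to the other entries gives

$$\|v\|_f\ge\frac L2\cdot\frac{f(a)}a=\frac{f(a)}{4\nu}.$$

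For $k\in I$, (1) also gives $f(|x_k|)-f(|x_k+u_k|)\le f(|x_k|)\min(1,|u_k|/|x_k|)$. On a class $T$ we have $f(|x_k|)/|x_k|\le f(m_T)/m_T\le\|x_T\|_f/(|T|m_T)$. By Cauchy–Schwarz and (1),

$$\|x_T\|_f-\|x_T+u_T\|_f\le\|x_T\|_f\min\Big(1,\frac{b_TL}{m_T\sqrt{|T|}}\Big)=\|x_T\|_f\min\Big(1,\frac a{a_T}\Big)\le\frac{\|x_T\|_f\,f(a)}{f(a_T)}.$$

By (2), the sum of these savings is less than $f(a)/(4\nu)$. $\square$

## 4. PROOF OF THE POSITIVE RESULTS

### 4.1. Proof of Theorem 1

Let $\delta=x'-x$. If $L>r/\lambda$, Lemmas 1 and 2 give $\|x'\|_f>\|x\|_f$, which is impossible. Thus $L_*=r/\lambda$, and Lemma 1 gives $\|\delta\|_1\le L+\sqrt M\|u\|_2\le Wr$.

The inequality $\|\mathbf e-\mathbf\Phi\delta\|_2\le\|\mathbf e\|_2$ means that $r^2\le2\langle\mathbf e,\mathbf\Phi\delta\rangle$. Hence $r\le2\min(\|\mathbf e\|_2,W|\mathbf e|_1)$. We conclude with

$$\|\delta\|_\infty\le\|H\delta\|_\infty+\mu\|\delta\|_1\le(2+\mu W)r.\qquad\square$$

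### 4.2. Proof of Theorem 2

Put $\ell=\log N$. Every class satisfies $\|x_T\|_4\le2m_T|T|^{1/4}$. Using the largest class and (1), we get $S_f(x)\ge M^{3/4}/(2J)$. In view of (4), we may therefore assume

$$\mu M^{3/4}\ell\le2c.\tag{7}$$

We claim that, with probability at least $1-C/N$,

$$\kappa\le C\mu\sqrt{M\ell},\qquad\beta_T\le C\mu^2\sqrt{|T|\ell}\quad\text{for all classes and for }T=I.\tag{8}$$

*Model (F).* Tropp's theorem on uniformly random subdictionaries [10, Theorem B] gives

$$\kappa\le C\big(\mu\sqrt{M\ell}+M\|\mathbf\Phi\|_{\rm op}^2/N\big)$$

with probability at least $1-1/N$, provided the right side is at most one. Here $\|\mathbf\Phi\|_{\rm op}^2/N=1/n\le2\mu^2$ by the Welch bound. With (7), this proves the first estimate.

For $i\ne j$, put $z_k=H_{ik}H_{kj}$ if $k\ne i,j$, and $z_i=z_j=0$. Then $|z_k|\le\mu^2$. Since $H^2=(N/n)H$, the average of the $z_k$ has magnitude at most $\mu/n\le2\mu^3$. Each $T$ is a uniformly random set of its size. Hoeffding's inequality for sampling without replacement [20] and a union bound give the second estimate.

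*Model (G).* Standard Gaussian estimates [3] give the stated $\mu$ and $\kappa\le C\sqrt{(M+\ell)/n}$. Conditionally on everything except $\mathbf g_j$, the sum defining $\beta_T$ is a centered normal variable of variance $\|\mathbf\Phi_T\mathbf\Phi_T^\top\mathbf g_i\|_2^2/n$. On the preceding events this is at most $2|T|\mu^2/n$. A union bound proves (8).

Now take $\lambda=\mu$ and $c$ small. From (7) and (8) we obtain $\kappa\le1/2$, $M\mu^2\le1/4$ and $2\mu\le\nu\le8\mu$. Moreover $c_T\le C\mu(|T|\ell)^{1/4}$ and $\kappa c_I\le C\mu^2(M\ell)^{3/4}\le\mu$. Consequently

$$b_T\le\bar b_T:=C\mu(|T|\ell)^{1/4},\qquad a_T\ge\frac{\|x_T\|_4}{C\ell^{1/4}},\qquad W\le\frac2\mu .$$

By (1), the left side of (2) is at most $C\mu J\ell^{1/4}S_f(x)<1$. The bound $8\|\mathbf e\|_2$ follows from (3). $\square$

### 4.3. Proof of Theorem 3(a)

Here $J=O(\log n)$, so (4) holds for large $n$. Define

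$$Q(X)=\frac{\operatorname{tr}X_{I^cI^c}}{8\mu}+\sum_{\text{classes }T}\frac{\operatorname{tr}X_{TT}}{\bar b_T^2},$$

$$\mathcal S=\Big\{X\succeq0:\ \operatorname{tr}X\ge\frac{m^2}4,\quad Q(X)\ge2(J+1)\sum_{i,j\notin I}|X_{ij}|\Big\}.$$

This set has a semidefinite description of size $O(N^2)$. The numbers $16(J+1)\mu$ and $\sqrt{2(J+1)}\,\bar b_T$, used in place of $\nu$ and $b_T$, satisfy (2), because its left side is then $O(\mu J^2\ell^{1/4}S_f(x))=o(1)$. By Lemma 2, $\mathcal S$ contains $\delta\delta^\top$ for every $\delta\in K$.

On the event of Section 4.2, apply Lemma 1 to a square root of $X\in\mathcal S$:

$$Q(X)\le(J+1)\Big(L^2+\frac{\langle H,X\rangle}{\mu^2}\Big)\le\frac{Q(X)}2+\frac{J+1}{\mu^2}\langle H,X\rangle .$$

Since $Q(X)\ge\operatorname{tr}X$, the value is at least $\mu^2m^2/(8(J+1))\ge m^2n^{-2}$. $\square$

## 5. SHARPNESS OF THE THRESHOLD

Theorem 3(b) rests on the following statement.

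**Proposition 1.** *Fix $0<\eta<1$ and $C_1\ge1$, and let $N\le n^{C_1}$. Let $w$ be a random unit vector in $\mathbb R^N$ with finite support. Assume that two independent copies satisfy*

$$\big(\mathbb E|\langle w,w'\rangle|^j\big)^{1/j}\le j\,n^{-1/2-\eta}\qquad(j=2,4,\dots).\tag{9}$$

*Let $\mathcal S$ be a linear image of an affine section of the PSD cone of size $R\le\exp(n^{\eta/8})$, containing every $ww^\top$. If $G$ is an $n\times N$ standard Gaussian matrix and $n$ is large, then*

$$\mathbb P\big(\operatorname{val}(\mathcal S,G)\ge n^{-C_1}\big)\le3n^{-\eta/4}.$$

### 5.1. Proof of Theorem 3(b)

Let $T$ attain $S_f(x)$. Put $a=\|x_T\|_4$ and $s=\lfloor\gamma n^{1/2+\varepsilon}/4\rfloor$. Choose $s$ disjoint groups of indices outside $I$, all of the same size, at least $N/(2s)$. Define a random vector $\delta$ as follows, with all choices independent and uniform:

- for $k\in T$, let $\delta_k=\pm x_k$;
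- in each group, choose one index and give it the value $\pm a$;
- set the other entries to zero.

The saving $\|x_T\|_f-\|(x+\delta)_T\|_f$ is at most $\|x_T\|_f$, and by (5) its mean is at least $\frac\gamma2\|x_T\|_f$. With probability at least $\gamma/4$ it is therefore at least $\frac\gamma4\|x_T\|_f\ge sf(a)$. On this event, $\delta\in K$.

The quantity $\|\delta\|_2^2=\|x_T\|_2^2+sa^2$ is deterministic. Put $w=\delta/\|\delta\|_2$. For independent copies,

$$\langle\delta,\delta'\rangle=\sum_{k\in T}\pm x_k^2+a^2\sum_{i=1}^s\zeta_i,$$

where the $\zeta_i\in\{0,\pm1\}$ are independent and symmetric, with variance at most $2s/N$. By Khintchine's inequality, the first sum has $L^j$ norm at most $\sqrt j\,a^2$. By Bernstein's inequality, $\sum_i\zeta_i$ has $L^j$ norm at most $Cj(1+s/\sqrt N)$. Thus

$$\big(\mathbb E|\langle w,w'\rangle|^j\big)^{1/j}\le Cj\,(s^{-1}+N^{-1/2}).$$

Conditioning both copies on the saving event multiplies this bound by at most $4/\gamma$. The conditioned vector satisfies (9) with $\eta=\varepsilon/2$.

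Apply Proposition 1 to $\mathcal S/\|\delta\|_2^2$, with $G=\sqrt n\,\mathbf\Phi$ and $C_1=3C_0+1$. Since $\|\delta\|_2^2\le2n^{3/2+2C_0}m^2$, the result follows. $\square$

### 5.2. Planting a near-null vector in stages

We now prove Proposition 1. Constants may depend on $\eta$ and $C_1$, and $n$ is large. Set

$$\rho=n^{-\eta/8},\qquad\theta=n^{-\eta/4},\qquad d=4\lfloor n^{\eta/8}\rfloor,$$

and fix a constant integer $q$ with $\rho^{2q}\le n^{-C_1-2}$. Let $Z=(Z_0,\dots,Z_q)$ consist of independent standard Gaussian $n\times N$ matrices. We realize $G$ as

$$G=\Big(\sum_{t=0}^q\rho^{2t}\Big)^{-1/2}\sum_{t=0}^q\rho^tZ_t .$$

For each $w$, define another law $P_w$ of $Z$ by

$$Z_0=\Xi_0,\qquad Z_t=\Xi_t-\rho^{-1}\Xi_{t-1}ww^\top,$$

with independent standard Gaussian matrices $\Xi_t$. The sum $\sum_{i\le t}\rho^iZ_iw$ telescopes to $\rho^t\Xi_tw$. Hence, under $P_w$,

$$\|Gw\|_2\le\rho^q\|\Xi_qw\|_2.\tag{10}$$

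Also, given $Y=(Z_0,\dots,Z_{t-1})$, the matrix $Z_t$ is Gaussian with identity covariance and mean

$$z_w(Y)=-\sum_{i<t}\rho^{\,i-t}Z_iww^\top.\tag{11}$$

Hermite expansions and $L^p$ norms always refer to the standard Gaussian law. We write $\mathrm{He}_\alpha$ for the monic Hermite polynomials and $F^{\le j}$ for the part of $F$ of degree at most $j$. For a function $F(Z,w)$, define

$$\mathcal LF=\mathbb E_w\,\mathbb E_{P_w}F^{\le d}(Z,w).$$

**Lemma 3.** *Let $A(Z)$ and $B(w)$ take values in the same Euclidean space, with $\|B(w)\|\le1$.*

*(i) If $A$ has no Hermite component of degree below $j$, then $|\mathcal L\langle A,B\rangle|\le2\theta^j\|A^{\le d}\|_{L^2}$.*

*(ii) Let $1\le j\le d/4$, and let $p_w(Z)$ be polynomials of degree at most $j$ with coefficients bounded by $n^{O(j)}$. Then*

$$\Big|\mathcal L\big(\langle A,B\rangle p_w\big)-\mathbb E_w\mathbb E_{P_w}\big[\langle A^{\le d/2},B\rangle p_w\big]\Big|\le n^{O(j)}\theta^{d/4}\|A\|_{L^2}.$$

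*(iii) Every polynomial $p$ of degree at most $d/2$ satisfies $\mathbb E_w\mathbb E_{P_w}p^2\le6\|p\|_{L^2}^2$.*

**Proof.** Let $\psi_{w,j}$ be the element of the Hermite space of degree $j$ that represents $\mathbb E_{P_w}$ on that space. The covariance of $P_w$ is $\mathrm{Id}+D_w$, where $D_w=\Delta\otimes\mathrm{Id}_n\otimes ww^\top$ and $\Delta$ is a symmetric matrix of size $q+1$ with $\|\Delta\|_F=O(\rho^{-2})$.

The Hermite generating function has expectation $\exp(z^\top D_wz/2)$ under $P_w$. So the odd components vanish, and the Gaussian determinant formula gives, as a power series in $\xi$,

$$\sum_i\xi^i\langle\psi_{w,2i},\psi_{w',2i}\rangle=\det(\mathrm{Id}-\xi D_wD_{w'})^{-1/2}=\det\big(\mathrm{Id}-\xi\langle w,w'\rangle^2\Delta^2\big)^{-n/2}.$$

For $\sigma_l\ge0$, the $i$th coefficient of $\prod_l(1-\xi\sigma_l)^{-1/2}$ lies between $0$ and $(\sum_l\sigma_l)^i$. Hence $|\langle\psi_{w,j},\psi_{w',j}\rangle|\le(\sqrt n\,\|\Delta\|_F|\langle w,w'\rangle|)^j$. By (9), for $j\le d$,

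$$\|\mathbb E_w\psi_{w,j}B(w)\|_{L^2}^2\le(C\rho^{-2}d\,n^{-\eta})^j\le\theta^{2j}.\tag{12}$$

Cauchy–Schwarz in each degree proves (i).

For (ii), the function $\langle A^{\le d/2},B\rangle p_w$ has degree at most $d$, so $\mathcal L$ gives its exact expectation. To treat the remainder, expand $p_w$ into $n^{O(j)}$ monomials and absorb their coefficients into $B$. Multiplication by one coordinate changes the Hermite degree by one, and has norm at most $2\sqrt{i+1}$ on degrees up to $i$. So a monomial of degree at most $j$ times $A-A^{\le d/2}$ has no component of degree below $d/4$. Its part of degree at most $d$ has norm at most $n^{O(j)}\|A\|_{L^2}$. Now apply (i).

For (iii), Hölder's inequality, Gaussian hypercontractivity and (12) give

$$\mathbb E_w\mathbb E_{P_w}p^2\le\|p\|_{L^{2+2/d}}^2\sum_{j\le d}\|\mathbb E_w\psi_{w,j}\|_{L^{d+1}}\le e\,\|p\|_{L^2}^2\sum_{j\le d}(\theta\sqrt d)^j\le6\|p\|_{L^2}^2.\qquad\square$$

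### 5.3. The functional $\mathcal L$ is almost positive

In this subsection matrices carry the Frobenius norm. The next lemma is proved in Appendix A.1.

**Lemma 4.** *Let $A$ be a square-integrable PSD-valued function of a standard Gaussian vector $\Xi$, and let $k\ge1$. Put $\phi_\alpha(z)=(2z)^\alpha/\sqrt{\alpha!}$ for $|\alpha|\le k$. There are a PSD block matrix $\Gamma=(\Gamma_{\alpha\beta})$ and a matrix polynomial $S$ of degree at most $2k$ such that*

$$S^{\le k}=A^{\le k},\qquad\mathbb E\,S(z+\Xi)=\sum_{\alpha,\beta}\Gamma_{\alpha\beta}\phi_\alpha(z)\phi_\beta(z),$$

*and $\|\Gamma\|\le\|A\|_{L^2}$, $\|S\|_{L^2}\le8^k\|A\|_{L^2}$.*

For an integer $D\ge1$, say that $F$ has **type $(t,D)$** if $F=\langle A(Z_0,\dots,Z_t),B(w)\rangle$, where $A$ and $B$ are PSD-valued, of any finite size, and

$$\|B(w)\|\le1,\qquad\|A(Z_0,\dots,Z_t)\|\le\big(n+\|(Z_0,\dots,Z_t)\|\big)^D.$$

**Lemma 5.** *For each $t\le q$ there is a constant $\epsilon_t>0$ such that $\mathcal LF\ge-n^{-D}$ whenever $F$ has type $(t,D)$ and $D\le\epsilon_td$.*

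**Proof.** We use induction on $t$. Under $P_w$ the matrix $Z_0$ is standard Gaussian, so for $t=0$ we have $\mathcal LF=\mathbb EF\ge0$.

Let $t\ge1$, $Y=(Z_0,\dots,Z_{t-1})$, and $k=C_2D$ for a large constant integer $C_2$. For each $Y$, apply Lemma 4 to $A(Y,\cdot)$. This gives $\Gamma(Y)$ and

$$S=\sum_{|\alpha|\le2k}S_\alpha(Y)\,\mathrm{He}_\alpha(Z_t).$$

Taking $\Gamma(Y)$ of least norm makes the choice measurable. Gaussian moment bounds give $\|A\|_{L^2}\le n^{O(D)}$ and $\|\Gamma(Y)\|\le(n+\|Y\|)^{O(D)}$, with constants independent of $C_2$.

*Replacing $A$ by $S$.* The difference $A-S$ has no component of degree at most $k$. By Lemma 3(i), once $C_2$ is large enough,

$$|\mathcal L\langle A-S,B\rangle|\le2\theta^k(1+8^k)\,n^{O(D)}\le\tfrac13n^{-D}.\tag{13}$$

*Integrating out $Z_t$.* Put $F'=\sum_\alpha\langle S_\alpha(Y),B(w)\rangle\,z_w(Y)^\alpha$. By (11), each polynomial $\mathrm{He}_\alpha(Z_t)-z_w(Y)^\alpha$ has conditional mean zero given $Y$ under $P_w$. Its coefficients are bounded by $n^{O(k)}$. Apply Lemma 3(ii) to it, with $S_\alpha$ in place of $A$. The planted expectation vanishes, because $S_\alpha^{\le d/2}$ depends only on $Y$. Summing over the $n^{O(k)}$ indices $\alpha$, and taking $\epsilon_t$ small, we get

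$$|\mathcal L\langle S,B\rangle-\mathcal LF'|\le n^{O(k)}\theta^{d/4}\le\tfrac13n^{-D}.\tag{14}$$

*The type of $F'$.* By Lemma 4, $F'=\langle\Gamma(Y),\phi\phi^\top\otimes B(w)\rangle$ with $\phi=\phi(z_w(Y))$. Let $\chi(w)$ list the monomials in $w$ of degree at most $2k$, so that $\|\chi(w)\|^2\le2k+1$. By (11), $\phi=E(Y)\chi(w)$ for a matrix $E(Y)$ of norm at most $(n+\|Y\|)^{O(k)}$. Therefore

$$F'=\big\langle(E\otimes\mathrm{Id})^\top\,\Gamma\,(E\otimes\mathrm{Id}),\ \chi\chi^\top\otimes B\big\rangle .$$

Both factors are PSD. The first depends only on $Y$ and the second only on $w$. After rescaling by $2k+1$, we see that $F'$ has type $(t-1,C_3D)$ for a constant integer $C_3\ge2$. If $\epsilon_t\le\epsilon_{t-1}/C_3$, the induction hypothesis gives $\mathcal LF'\ge-\frac13n^{-D}$. Combine this with (13) and (14). $\square$

### 5.4. Proof of Proposition 1

Let $h(Z)$ be the indicator of the event $\operatorname{val}(\mathcal S,G)\ge n^{-C_1}$, and put

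$$F(Z,w)=h(Z)\big(\|Gw\|_2^2-n^{-C_1}\big).$$

We first factor $F$, as in [18]. Restrict the PSD cone to the smallest face containing the affine section, so that Slater's condition holds. When $h=1$, semidefinite duality expresses the objective on this section as its infimum plus the inner product with a PSD matrix. Choose a preimage of each $ww^\top$, and add one diagonal entry for the constant term. We obtain

$$F=\langle A(Z),B(w)\rangle$$

with PSD matrices of size at most $R+1$, where $A=0$ if $h=0$. These conditions are semialgebraic, so $A$ can be chosen measurable.

Next we rescale the factors, as in [19]. Restrict to the sum of the ranges of the $B(w)$. Choose a probability vector $\pi$ maximizing $\det\sum_w\pi_wB(w)$, and change coordinates so that this sum is the identity. First-order optimality gives $\operatorname{tr}B(w)\le R+1$. Moreover $\operatorname{tr}A=\sum_w\pi_wF(Z,w)\le\|Z\|^2$. Thus $F$ has type $(q,D)$ with $D=\lfloor\epsilon_qd\rfloor$, and Lemma 5 gives

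$$\mathcal LF\ge-n^{-D}.\tag{15}$$

On the other hand, Lemma 3(ii) shows that, up to an error $n^{O(1)}\theta^{d/4}$,

$$\mathcal LF=\mathbb E_w\mathbb E_{P_w}\big[h^{\le d/2}\,\|Gw\|_2^2\big]-n^{-C_1}\,\mathcal L\big(h^{\le d/2}\big).$$

By Cauchy–Schwarz, (10) and Lemma 3(iii), the first term is at most $5n\rho^{2q}\le5n^{-C_1-1}$. By Lemma 3(i), $\mathcal L(h^{\le d/2})\ge\mathbb Eh-2\theta$. If $\mathbb Eh>3\theta$, it follows that $\mathcal LF\le-\theta n^{-C_1}/2$. This contradicts (15), since $D\to\infty$. $\square$

## 6. DISCUSSION AND CONCLUSION

The square-root barrier for checking a computed approximation depends on how sparsity is measured. For semidefinite relaxations it holds for $\ell^0$ and for logarithmic coding costs. For every $\ell^\tau$ with $\tau>0$, an elementary test passes it. In Gaussian dictionaries, under condition (5), certification stops when the effective sparsity $S_f(x)$ reaches $n^{1/2+o(1)}$.

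Three limitations remain. The lower bound covers relaxations whose feasible set does not depend on the dictionary, and is not a lower bound for all algorithms. It requires polynomial redundancy, which leaves $N=O(n)$ open. Finally, we have determined the number of terms that can be certified, but not the largest residual that can be tolerated for each number of terms.

## A. APPENDIX

### A.1. Proof of Lemma 4

*One sign.* Suppose $A(\pm1)=A_0\pm A_1$ are PSD. Define symmetric matrices $U,V$ by $U\pm V=A(\pm1)^{1/2}$. Then $A_0=U^2+V^2$ and $A_1=UV+VU$, so

$$A_0+tA_1=(U+tV)^2+(1-t^2)V^2.\tag{16}$$

Since $U\succeq0$, we have $\operatorname{tr}(UVUV)\ge0$, and hence $\|UV\|^2\le\|A_1\|^2/2$. In an eigenbasis of $V$, we have $U_{ii}\ge|V_{ii}|$ and $(A_1)_{ii}=2U_{ii}V_{ii}$. Hence $\|V^2\|^2\le\|A_1\|^2/4$.

Let $\sigma=(\sigma_0,\dots,\sigma_k)$ list the first Taylor coefficients of $\sqrt{1-z^2/4}$. Then $\sigma_0=1$, $\sigma_1=0$ and $\sum_{i\ge1}|\sigma_i|\le1-\sqrt3/2$, so $\|\sigma\|_2^4<1.04$. Let $P$ be the block column with entries $U,V/2,0,\dots,0$, and put

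$$\Gamma=PP^\top+\sigma\sigma^\top\otimes V^2\succeq0 .$$

By (16), $\sum_{i,j}\Gamma_{ij}(2t)^{i+j}$ agrees with $A_0+tA_1$ through degree $k$. Since $\Gamma_{00}=A_0$,

$$\|\Gamma\|^2=\|A_0\|^2+\tfrac12\|UV\|^2+\big(\tfrac1{16}+\|\sigma\|_2^4-1\big)\|V^2\|^2\le\|A_0\|^2+\|A_1\|^2=\mathbb E\|A\|^2 .$$

*Several signs.* For a PSD-valued function on a discrete cube, apply this construction to the first sign, with the others fixed. The result is a PSD-valued function of the remaining signs, with no larger $L^2$ norm. Repeat for each sign, and then keep the principal submatrix indexed by $|\alpha|\le k$. We obtain $\Gamma\succeq0$, with $\|\Gamma\|\le\|A\|_{L^2}$, such that $\sum\Gamma_{\alpha\beta}(2t)^{\alpha+\beta}$ agrees through total degree $k$ with the multilinear extension

$$\mathbb E_\omega\Big[A(\omega)\prod_i(1+t_i\omega_i)\Big].$$

*Gaussian limit.* First let $A$ be bounded and continuous. Replace each coordinate $\Xi_i$ by $r^{-1/2}\sum_{l=1}^r\omega_{il}$, apply the preceding step, and substitute $t_{il}=z_i/\sqrt r$. By the central limit theorem and convergence of moments, the coefficient of $z^\alpha$ in the multilinear extension tends to $\mathbb E[A\,\mathrm{He}_\alpha]/\alpha!$ as $r\to\infty$.

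Under this substitution, the vector of monomials in $2t$ becomes $Q_r\phi(z)$. The columns of $Q_r$ have disjoint supports, and their squared norms are

$$\alpha!\,r^{-|\alpha|}\prod_i\binom{r+\alpha_i-1}{\alpha_i}\longrightarrow1 .$$

Take a limit point of $(Q_r\otimes\mathrm{Id})^\top\Gamma(Q_r\otimes\mathrm{Id})$. It is a PSD matrix, again denoted $\Gamma$, with $\|\Gamma\|\le\|A\|_{L^2}$ and

$$\sum_{\alpha,\beta}\Gamma_{\alpha\beta}\phi_\alpha(z)\phi_\beta(z)=\sum_\alpha\frac{\mathbb E[A\,\mathrm{He}_\alpha]}{\alpha!}z^\alpha\quad\text{through degree }k.\tag{17}$$

Bounded continuous PSD-valued functions are dense among the square-integrable ones, so a second limit gives (17) for general $A$.

Finally, define

$$S=\sum_{\alpha,\beta}\frac{2^{|\alpha|+|\beta|}}{\sqrt{\alpha!\,\beta!}}\,\Gamma_{\alpha\beta}\,\mathrm{He}_{\alpha+\beta}.$$

Since $\mathbb E\,\mathrm{He}_\alpha(z+\Xi)=z^\alpha$, this polynomial has the required shifted expectation, and (17) gives $S^{\le k}=A^{\le k}$. For each multi-index $\zeta$ we have $\sum_{\alpha+\beta=\zeta}\zeta!/(\alpha!\beta!)=2^{|\zeta|}$. Orthogonality and Cauchy–Schwarz therefore give

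$$\|S\|_{L^2}^2\le\sum_{\alpha,\beta}8^{|\alpha|+|\beta|}\|\Gamma_{\alpha\beta}\|^2\le8^{2k}\|A\|_{L^2}^2.\qquad\square$$

## B. REFERENCES

[1] R. Gribonval, R. M. Figueras i Ventura and P. Vandergheynst, "A simple test to check the optimality of a sparse signal approximation," *Signal Processing*, vol. 86, 2006.

[2] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Appl. Comput. Harmon. Anal.*, vol. 22, 2007.

[3] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[4] A. d'Aspremont and L. El Ghaoui, "Testing the nullspace property using semidefinite programming," *Math. Program.*, vol. 127, 2011.

[5] A. Juditsky and A. Nemirovski, "On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization," *Math. Program.*, vol. 127, 2011.

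[6] D. Singaraju, E. Elhamifar, R. Tron, A. Y. Yang and S. S. Sastry, "On the Lagrangian biduality of sparsity minimization problems," arXiv:1201.3674, 2012.

[7] T. Wang, Q. Berthet and Y. Plan, "Average-case hardness of RIP certification," arXiv:1605.09646, 2016.

[8] Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira, "The average-case time complexity of certifying the restricted isometry property," arXiv:2005.11270, 2020.

[9] E. Candès and J. Romberg, "Quantitative robust uncertainty principles and optimally sparse decompositions," *Found. Comput. Math.*, vol. 6, 2006.

[10] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008.

[11] A. S. Bandeira, D. Kunisky and A. S. Wein, "Computational hardness of certifying bounds on constrained PCA problems," arXiv:1902.07324, 2019.

[12] B. Barak, S. Hopkins, J. Kelner, P. K. Kothari, A. Moitra and A. Potechin, "A nearly tight sum-of-squares lower bound for the planted clique problem," *SIAM J. Comput.*, vol. 48, 2019.

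[13] J. R. Lee, P. Raghavendra and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," in *Proc. STOC*, 2015.

[14] P. K. Kothari and A. D. Lin, "Exponential lower bounds on semidefinite programming relaxations for CSPs," arXiv:2612.02300, 2026.

[15] "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence," arXiv:2612.35578, 2026.

[16] OpenAI, "Exponential PSD rank of positively shifted matching matrices," preprint, github.com/openai/math, 2026.

[17] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, I," *IEEE Trans. Inform. Theory*, vol. 12, 1966.

[18] J. Gouveia, P. A. Parrilo and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, 2013.

[19] J. Briët, D. Dadush and S. Pokutta, "On the existence of 0/1 polytopes with high semidefinite extension complexity," *Math. Program.*, vol. 153, 2015.

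[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
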